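# Order-Optimal Output Sizes for the $(\epsilon,\delta)$-LDP Polytope with $\epsilon\le 1$ and Small Slack in $\delta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every locally differentially private (LDP) mechanism on finite alphabets is a mixture of extreme points of a privacy polytope. With $k$ inputs, extreme $(\epsilon,0)$-LDP mechanisms use at most $k$ outputs. For $(0,\delta)$-LDP, Rawat et al. (2026) listed the extreme points for $k\le3$ and bounded the number of outputs by $2^k-1$ in general. We study the least $N$ such that every $(\epsilon,\delta)$-LDP mechanism is exactly a mixture of $(\epsilon,(1+\eta)\delta)$-LDP mechanisms with at most $N$ outputs each, where $0<\delta\le(1+\eta)\delta<1$. We determine $N$ up to absolute constants in two regimes. For $\epsilon=0$ and every such $\eta$, it is $\min\{k^2,1+k/\eta\}$. For $0<\epsilon\le1$ and $0<\eta\le10^{-3}$, it is $\min\{k^2,\,k/\eta+L\log(2+k^2/L)\}$, where $L=\epsilon/(\delta\eta^2)$.

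## I. Introduction

Under local differential privacy (LDP), each user passes a private value through a channel and releases only the result. The admissible channels form a polytope, and a convex utility is maximized at one of its extreme points. The number of outputs used by extreme points therefore limits how long an optimal report has to be.

For $\delta=0$, Kairouz et al. [1] showed that $k$ outputs suffice for $k$ inputs, and Holohan et al. [2] studied the extreme points themselves. Elangovan and Jog [3] found extreme $(0,\delta)$-LDP mechanisms with more than $k$ outputs. Rawat, Vajha, Kurri and Sarwate [4] classified the cases $k=2,3$ and observed that $2^k-1$ outputs always suffice [4, Remark 1].

We ask how far this bound can be lowered, and whether the answer survives a small increase in $\delta$. A lower bound that survives shows that the additional outputs are needed even when the privacy budget is only specified approximately.

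Two other lines of work are close to this question. The first compresses private mechanisms by sampling [5]–[7]. Of these schemes, that of Liu et al. [7] is exact, but it controls the expected message length and pays a constant factor in $\delta$. The second reduces the dimension of $k$-point subsets of $\ell_1$. Ball [8] showed that preserving distances exactly takes order $k^2$ coordinates, and Newman and Rabinovich [9] showed that $O(k/\eta^2)$ suffice for distortion $1+\eta$. These results produce one sparse representation of a metric. Here we need a decomposition of the mechanism itself, and for $\epsilon>0$ the constraint is not a metric.

### A. Our Contributions

We decompose $(\epsilon,\delta)$-LDP mechanisms into $(\epsilon,(1+\eta)\delta)$-LDP mechanisms with few outputs, assuming $k\ge2$ and $0<\delta\le(1+\eta)\delta<1$.

(a) We construct configurations that need $\Omega(\min\{k^2,1+k/\eta\})$ outputs for every $\epsilon\ge0$ (Lemma 2).

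(b) For $\epsilon=0$ we prove a matching upper bound over the whole range of $k$, $\delta$ and $\eta$ (Theorem 2).

(c) For $0<\epsilon\le1$ and $0<\eta\le10^{-3}$ we find a second obstruction, built from binary codes (Lemma 7). Together, the two obstructions determine the output size up to absolute constants, including a logarithmic factor (Theorem 3).

### B. Notation

We put $[a]=\{1,\dots,a\}$ and $z_+=\max(z,0)$, and we write $\mathbf 1$ for the all-ones vector. Logarithms are natural, and $k/0=\infty$. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms and $\|\cdot\|_F$ is the Frobenius norm.

## II. Background

A mechanism with $k\ge2$ inputs and $m$ outputs is a $k\times m$ row-stochastic matrix $T$, with rows $T_1,\dots,T_k$.

**Definition 1 (LDP Polytope).** The set $\mathcal P_{\epsilon,\delta}$ consists of the mechanisms with
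$$H_\epsilon(T_i,T_j):=\sum_y(T_{iy}-e^\epsilon T_{jy})_+\le\delta\qquad\text{for all } i,j\in[k].$$
Equivalently, $T_i(\mathcal S)\le e^\epsilon T_j(\mathcal S)+\delta$ for every set $\mathcal S$ of outputs. Note that $H_0=d_{\rm TV}$.

Throughout, $\delta>0$, $\eta\ge0$ and $\delta':=(1+\eta)\delta<1$.

**Definition 2 (Width and Output Size).** The *width* of a matrix is its number of non-zero columns. The *output size* $N_\epsilon=N_\epsilon(k,\delta,\eta)$ is the least $N$ such that, for every $m$, each $T\in\mathcal P_{\epsilon,\delta}$ is a convex combination of matrices in $\mathcal P_{\epsilon,\delta'}$ of width at most $N$.

**Remark 1.** This quantity has three interpretations.

1. For $\eta=0$, it is the largest width of an extreme point.
2. A public coin can select the component of the mixture. Then $T$ is simulated exactly with $N_\epsilon$ messages, and $(\epsilon,\delta')$-LDP holds for every value of the coin.
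3. By hyperplane separation, it is the least $N$ such that, for every convex utility, the best $(\epsilon,\delta')$-LDP mechanism of width at most $N$ is at least as good as every $(\epsilon,\delta)$-LDP mechanism.

Our upper bounds use the following result. It is [10, Theorem 4] started at the origin, with the approximation parameter sent to zero by compactness.

**Theorem 1 (Partial Colouring [10]).** Let $g_1,\dots,g_M\in\mathbb R^p$ and $\tau_1,\dots,\tau_M\ge0$ satisfy $\sum_\ell e^{-\tau_\ell^2/16}\le p/16$. Then some $x\in[-1,1]^p$ has at least $p/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle g_\ell,x\rangle|\le\tau_\ell\|g_\ell\|_2$ for all $\ell$.

We also record the standard Carathéodory count, used for $\ell_1$ metrics in [8].

**Lemma 1.** $N_\epsilon\le k^2$ for every $\epsilon\ge0$, and $N_0\le k(k+1)/2$.

*Proof:* For $s\ge0$, the $k$ row sums and the $k(k-1)$ divergences of $T\operatorname{diag}(s)$ are linear in $s$. If $T$ has width above $k^2$, some $x\ne0$ supported on its non-zero columns is annihilated by all these forms. Then $T\operatorname{diag}(\mathbf 1\pm tx)\in\mathcal P_{\epsilon,\delta}$ for small $t$, so $T$ is not extreme. For $\epsilon=0$, one divergence per unordered pair suffices. $\square$

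## III. Output Sizes for $\epsilon=0$ and $0<\epsilon\le1$

**Theorem 2.** For all $k\ge2$, $\delta>0$ and $\eta\ge0$ with $(1+\eta)\delta<1$,
$$N_0(k,\delta,\eta)\asymp\min\{k^2,\ 1+k/\eta\}.$$

The proof goes through five lemmas. The lower bound comes from the following family.

**Definition 3 (Clique Configuration).** Let $3\le q\le k$ and $t=\lfloor k/q\rfloor$. Divide the first $tq$ inputs into $t$ *cliques* of size $q$, and put
$$\sigma=\min\Big\{1,\ \frac{2q-1}{2q-2}\,\delta\Big\},\qquad w=\frac{\sigma}{2q-1}.$$
On these inputs the matrix has three kinds of columns:

- a column $\perp$ with all entries $1-\sigma$;
- an *edge column* for each pair $\{i,j\}$ inside a clique, equal to $w$ in rows $i,j$ and zero elsewhere;
- a column for each of the $q^t$ sets containing exactly one input from every clique, equal to $wq^{2-t}$ on that set and zero elsewhere.

Any remaining rows copy row 1.

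Each row sums to $1-\sigma+(q-1)w+qw=1$. Any two of the first $tq$ rows have overlap $\sum_y\min(T_{iy},T_{jy})=1-\sigma+w$, whether or not they lie in the same clique. Their distance is $\sigma-w\le\delta$, so $T\in\mathcal P_{0,\delta}\subseteq\mathcal P_{\epsilon,\delta}$.

**Lemma 2.** For every $\epsilon\ge0$, $N_\epsilon\gtrsim\min\{k^2,1+k/\eta\}$.

*Proof:* The case $k=2$ is trivial. Suppose first that $k\ge3$ and $\eta\le1/12$. Let $T$ be the clique configuration with $q=\min\{k,\lfloor1/(4\eta)\rfloor\}$. We consider only its first $tq\ge k/2$ rows.

Let $S\in\mathcal P_{\epsilon,\delta'}$ have positive weight in a decomposition of $T$. Then $S$ vanishes wherever $T$ does. Put $s_i=1-S_{i,\perp}$. Two rows $i,j$ of one clique can share only the columns $\perp$ and $\{i,j\}$, so
$$s_i-S_{i,\{i,j\}}\le\delta'. \tag{1}$$
Call row $i$ *full* if all $q-1$ edge columns at $i$ are non-zero in $S$. By (1), a row that is not full has $s_i\le\delta'$. Every row has some $j$ with $S_{i,\{i,j\}}\le s_i/(q-1)$, and hence $s_i\le\delta'(1+\frac1{q-2})$.

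We claim that in some component more than $1/12$ of the rows are full. If $\sigma=1$, then $s_i=1>\delta'$ and all rows are full. Suppose that $\sigma<1$ and the claim fails. Averaging $s_i/\delta$ over rows and components gives
$$1+\frac1{2q-2}\le(1+\eta)\Big(1+\frac1{12(q-2)}\Big)\le\Big(1+\frac1{4q}\Big)^2.$$
This is false, because $\frac1{2q-2}-\frac1{2q}>\frac1{16q^2}$. Hence some component has width at least $\frac12\cdot\frac{k}{24}(q-1)\gtrsim\min\{k^2,1+k/\eta\}$.

For $\eta>1/12$, take $T=[\,\delta I\mid(1-\delta)\mathbf 1\,]$. Every component has $S_{ii}\le\delta'$, while $\sum_iS_{ii}$ averages to $k\delta$. Therefore $N_\epsilon\ge\max\{1,k/(1+\eta)\}\gtrsim1+k/\eta$. $\square$

For the upper bound, define the $k\times k$ matrices
$$A^y_{ij}=(T_{iy}-e^\epsilon T_{jy})_+,\qquad \Pi=I-\tfrac1k\mathbf 1\mathbf 1^\top.$$
The divergences of $T\operatorname{diag}(s)$ are the entries of $\sum_ys_yA^y$. We split each $A^y$ into two parts that are small in different norms.

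**Lemma 3 (Splitting Lemma).** Let $0\le\epsilon\le1$ and $T\in\mathcal P_{\epsilon,\delta}$. There are non-negative matrices $B^y,C^y$ with $A^y=B^y+C^y$ and
$$\sum_y\|\Pi B^y\Pi\|_F\le3k\delta,\qquad\sum_y\|C^y\|_\infty\le40\epsilon.$$

*Proof:* Fix $y$ and put $\gamma=e^\epsilon-1$. For $t>0$, partition $[k]$ into
$$U_t=\{i:T_{iy}>t\},\quad V_t=\{i:e^\epsilon T_{iy}\le t\},\quad G_t=\{i:T_{iy}\le t<e^\epsilon T_{iy}\},$$
of sizes $u_t,v_t,g_t$. Then $A^y=\int_0^\infty\mathbf 1_{U_t}\mathbf 1_{V_t}^\top\,dt$ and $\|A^y\|_1=\int_0^\infty u_tv_t\,dt$.

Let $\mu_y$ be a median of column $y$, and let $J=[e^{-2\epsilon}\mu_y,e^{3\epsilon}\mu_y]$. Define $C^y$ as the part of the matrix integral over $J$, and $B^y$ as the rest. The function $e^{3\epsilon}-e^{-2\epsilon}$ is convex on $[0,1]$, and so is at most $20\epsilon$ there. Also $\sum_y\mu_y\le\frac2k\sum_{i,y}T_{iy}=2$. This proves the second bound.

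An input $i$ lies in $G_t$ for an interval of $t$ of length $\gamma T_{iy}$.

- If this interval has a point above $J$, then $T_{iy}>e^{2\epsilon}\mu_y$. Hence $A^y_{ij}\ge T_{iy}-e^\epsilon\mu_y\ge e^{-\epsilon}\gamma T_{iy}$ for at least $k/2$ indices $j$.
- If it has a point below $J$, then $\mu_y>e^{2\epsilon}T_{iy}$. Hence $A^y_{ji}\ge\mu_y-e^\epsilon T_{iy}\ge\gamma T_{iy}$ for at least $k/2$ indices $j$.

It follows that $k\int_{J^c}g_t\,dt\le(2e+2)\|A^y\|_1\le8\|A^y\|_1$. Next,
$$\|\Pi\mathbf 1_{U_t}\mathbf 1_{V_t}^\top\Pi\|_F^2=\frac{u_t(v_t+g_t)}k\cdot\frac{v_t(u_t+g_t)}k=\frac{u_tv_t(u_tv_t+kg_t)}{k^2}.$$
The triangle and Cauchy–Schwarz inequalities give $\|\Pi B^y\Pi\|_F\le3\|A^y\|_1/k$. Finally, $\sum_y\|A^y\|_1\le k^2\delta$. $\square$

**Lemma 4 (Reweighting Lemma).** Put $K=2560$. For $y\in[m]$, let $a_y\in\mathbb R^r$ with $r\ge1$, $v_y\in\mathbb R^D$ and $c_y\in\mathbb R^D_{\ge0}$ satisfy
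$$\sum_y\|v_y\|_2\le V,\qquad\sum_y\|c_y\|_\infty\le W,\qquad\Big\|\sum_yc_y\Big\|_\infty\le\delta.$$
Suppose that $N\ge Kr$ and $\Delta:=K\sqrt{W\delta\log(2+D/N)/N}\le\delta$. Then $\mathbf 1\in\mathbb R^m$ is a convex combination of vectors $s\ge0$, each with at most $N$ non-zero entries and with
$$\sum_y(s_y-1)a_y=0,\qquad\Big\|\sum_y(s_y-1)v_y\Big\|_\infty\le\frac{KV}N,\qquad\Big\|\sum_y(s_y-1)c_y\Big\|_\infty\le\Delta.$$

The proof is in Appendix D. It adapts the reduction from approximate Carathéodory bounds to vector balancing [11], [12], with thresholds in the style of Spencer [13].

**Lemma 5.** Let $0\le\epsilon\le1$, $0<\eta\le1$ and $L=\epsilon/(\delta\eta^2)$. Then $N_\epsilon\lesssim k/\eta+L\log(2+k^2/L)$, where the second term is $0$ for $\epsilon=0$.

*Proof:* Let $T\in\mathcal P_{\epsilon,\delta}$. Let $a_y\in\mathbb R^{3k}$ list column $y$ of $T$, the row sums of $B^y$ and the column sums of $B^y$. Take $v_y=\Pi B^y\Pi$, $c_y=C^y$, $D=k^2$, $V=3k\delta$, $W=40\epsilon$ and
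$$N=\big\lceil6Kk/\eta+160K^2L\log(2+k^2/L)\big\rceil.$$
Then $N\ge3Kk$ and $N\ge L$, and both $KV/N$ and $\Delta$ are at most $\eta\delta/2$. So Lemma 4 applies.

For each resulting $s$, the matrix $T\operatorname{diag}(s)$ is stochastic and has width at most $N$. The matrix $\sum_y(s_y-1)B^y$ has zero row and column sums, so it equals $\sum_y(s_y-1)v_y$. Every entry of $\sum_ys_yA^y$ is therefore at most $\delta+\eta\delta$. The matrices $T\operatorname{diag}(s)$ average to $T$. $\square$

With fewer than $k$ outputs, reweighting cannot in general keep all $k$ row sums equal to one. Appendix E repairs the row sums and proves the following.

**Lemma 6.** If $\eta\ge8$, then $N_0\lesssim1+k/\eta$.

*Proof of Theorem 2:* The lower bound is Lemma 2, and $N_0\le k^2$ is Lemma 1. The bound $N_0\lesssim1+k/\eta$ is Lemma 5 for $0<\eta\le1$ and Lemma 6 for $\eta\ge8$. For $1<\eta<8$ it follows from the case $\eta=1$, since $N_0$ is non-increasing in $\eta$. $\square$

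For $\epsilon>0$, the second term in Lemma 5 is also necessary.

**Theorem 3.** Let $k\ge2$, $0<\epsilon\le1$, $0<\eta\le10^{-3}$ and $\delta>0$, with $(1+\eta)\delta<1$. Then
$$N_\epsilon(k,\delta,\eta)\asymp\min\Big\{k^2,\ \frac k\eta+L\log\Big(2+\frac{k^2}L\Big)\Big\},\qquad L=\frac{\epsilon}{\delta\eta^2}.$$

Appendix A derives the theorem from the next lemma.

**Lemma 7.** There is an absolute constant $\Lambda\ge2$ with the following property. Let $0<\epsilon\le1$, and let $g,d,t$ be positive integers with
$$12g^2\delta\le\epsilon,\qquad1000\,d\eta\le1,\qquad gd\Lambda^t\le k.$$
Then $N_\epsilon\ge g^2d^2t/\Lambda^2$.

The mechanism behind Lemma 7 has no zero entries, so the support argument of Lemma 2 is unavailable. In Appendix C we instead separate it from all $(\epsilon,\delta')$-LDP mechanisms of small width by a linear functional.

**Remark 2.** We have not optimized the constants, which are large. For $\epsilon>1$, and for $\epsilon>0$ with $\eta>10^{-3}$, we do not determine the order of $N_\epsilon$ in general.

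## IV. Some Examples

**Example 1.** Let $k\ge3$ and $\delta<\frac{k-2}{k-1}$. Take one edge column of weight $\frac\delta{k-2}$ for each pair of inputs, and a constant column $\perp$ of weight $1-\frac{k-1}{k-2}\delta$. All distances equal $\delta$. For $k=3$ this is the last configuration in [4, Theorem 3].

This matrix meets every inequality (1) with equality when $\delta'=\delta$, so every component of a decomposition in $\mathcal P_{0,\delta}$ does too. The equalities force $S_{i,\{i,j\}}=\frac{\delta}{k-2}$, and the matrix is extreme. With Lemma 1, the largest width of an extreme point lies between $\binom k2+1$ and $\binom{k+1}2$.

**Example 2.** Let $\eta=10^{-3}$ and $\delta=k^{-a}$, with $a>0$ fixed and $k\to\infty$. Theorems 2 and 3 give the following orders for $N_\epsilon$, with constants depending on $a$.

| | $a<1$ | $1\le a<2$ | $a\ge2$ |
|---|---|---|---|
| $\epsilon=0$ | $k$ | $k$ | $k$ |
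| $\epsilon=1$ | $k$ | $k^a\log k$ | $k^2$ |

At $\epsilon=0$, this slack always reduces the output size from quadratic to linear. At $\epsilon=1$ and $a\ge2$, it saves at most a constant factor.

## Appendix A. Proof of Theorem 3

Lemmas 1 and 5 give the upper bound. By Lemma 2, it remains to show that
$$N_\epsilon\gtrsim\Psi:=\min\{k^2,\ L\log(2+k^2/L)\}.$$
Since $\log(2+z^2)\le2z$ for $z\ge1$, we have $\Psi\le\min\{k^2,2k\sqrt L\}$. If $\epsilon<12\delta$, then $\sqrt L\lesssim1/\eta$ and Lemma 2 suffices.

Otherwise $g_0=\lfloor\sqrt{\epsilon/(12\delta)}\rfloor$ and $d_0=\lfloor1/(1000\eta)\rfloor$ are positive, and $g_0d_0\asymp\sqrt L$. There are three cases.

1. If $k\ge\Lambda g_0d_0$, use Lemma 7 with $g_0$, $d_0$ and $t=\lfloor\log_\Lambda(k/(g_0d_0))\rfloor\ge1$. Here $t\gtrsim\log(2+k^2/L)$, so $N_\epsilon\gtrsim\Psi$.
2. If $\Lambda\le k<\Lambda g_0d_0$, take $t=1$, $g=\min\{g_0,\lfloor k/\Lambda\rfloor\}$ and $d=\lfloor k/(\Lambda g)\rfloor$. Then $1\le d\le d_0$ and $gd\ge k/(2\Lambda)$, so Lemma 7 gives $N_\epsilon\gtrsim k^2$.
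3. If $k<\Lambda$, then $\Psi\le\Lambda^2\lesssim N_\epsilon$. $\square$

## Appendix B. Preliminaries

The proof of Lemma 7 needs two objects, both obtained by standard arguments. The first is a variant of Kashin's Euclidean subspaces of $\ell_1$ [14]. Expectations over indices are uniform and independent unless stated otherwise.

**Lemma 8.** For $d\ge1$ and $h=100d$, there are $x_1,\dots,x_h\in\{\pm1\}^d$ with $|\langle x_i,\mathbf 1\rangle|\le4\sqrt d$ for all $i$, and
$$\mathbb E_{i,j}|x_i^\top\alpha x_j|\ge\|\alpha\|_F/16\qquad\text{for all }\alpha\in\mathbb R^{d\times d}.$$

*Proof:* Let $\xi$ be uniform on $\{\pm1\}^d$ and let $a$ be a unit vector. Khintchine's inequality [15] gives $\mathbb E|\langle\xi,a\rangle|\ge1/\sqrt2$. The event $|\langle\xi,\mathbf 1\rangle|>4\sqrt d$ has probability at most $1/16$, so by Cauchy–Schwarz it contributes at most $1/4$ to this expectation. If $x$ is $\xi$ conditioned on the complementary event, then $\mathbb E|\langle x,a\rangle|\ge0.45$.

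Take independent copies $x_1,\dots,x_h$ of $x$ and independent uniform signs $\varsigma_i$. Symmetrization and the contraction principle [16, Ch. 4] give
$$\mathbb E\sup_{\|a\|_2=1}\Big(\mathbb E|\langle x,a\rangle|-\frac1h\sum_i|\langle x_i,a\rangle|\Big)\le\frac2h\,\mathbb E\Big\|\sum_i\varsigma_ix_i\Big\|_2\le2\sqrt{d/h}=0.2.$$
So some choice has $\mathbb E_i|\langle x_i,a\rangle|\ge\|a\|_2/4$ for all $a$. Applying this twice, with Jensen's inequality in between,
$$\mathbb E_{i,j}|x_i^\top\alpha x_j|\ge\tfrac14\mathbb E_j\|\alpha x_j\|_2\ge\tfrac14\Big(\sum_p\big(\mathbb E_j|(\alpha x_j)_p|\big)^2\Big)^{1/2}\ge\tfrac1{16}\|\alpha\|_F.\qquad\square$$

**Lemma 9.** There is an absolute integer $Q\ge2$ such that, for each $t\ge1$ and $B=Qt$, there are a multiplicative subgroup $\mathcal C\subseteq\{\pm1\}^B$ and a vector $\psi\in\{\pm1\}^B$ with the following properties:

1. $|\mathcal C|\le2(eQ)^t$;
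2. any $t+1$ coordinates of a uniform $\phi\in\mathcal C$ are independent uniform signs;
3. $|\langle\phi,\psi\rangle|\le B/16000$ for all $\phi\in\mathcal C$.

*Proof:* We use the Gilbert–Varshamov argument. Choose $r$ with $(eQ)^t<2^r\le2(eQ)^t$. Since $\sum_{i\le t}\binom Bi\le(eQ)^t$, we can greedily choose $v_1,\dots,v_B\in\mathbb F_2^r$ so that any $t+1$ are linearly independent. The vectors $((-1)^{\langle u,v_b\rangle})_{b\in[B]}$, for $u\in\mathbb F_2^r$, form a group with the first two properties.

By Hoeffding's inequality, a uniform $\psi$ violates the third with probability at most $4(eQ)^t\exp(-Qt/(2\cdot16000^2))$. For $Q$ large enough, this is below $1$ for all $t\ge1$. $\square$

## Appendix C. Proof of Lemma 7

Take the objects of Lemmas 8 and 9. Put $\Lambda=400eQ$, $M=2Bd^2$ and $\gamma=e^\epsilon-1\in[\epsilon,2]$. Define $\delta_0$ and $\beta$ by
$$\delta_0=\frac{\gamma\beta M}4=\frac{\delta}{1+1/(1000d)}.$$
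Then $g^2M\beta\le4g^2\delta/\epsilon\le1/3$.

### A. The mechanism

The matrix $T$ has *upper* rows $(I,i,\omega)$ and *lower* rows $(J,j,\omega')$, each kind indexed by $[g]\times[h]\times\mathcal C$. These number at most $400gd(eQ)^t\le k$. Any remaining rows copy row 1.

For each $(I,J)\in[g]^2$ there is a *cell* of $M$ columns, indexed by $y=(b,p,q,\tau)\in[B]\times[d]\times[d]\times\{\pm1\}$. Define the signs
$$\sigma_{i\omega}(y)=\tau\,\omega_b\,x_{ip},\qquad\sigma'_{j\omega'}(y)=\tau\,\omega'_b\,\psi_b\,x_{jq}.$$
In column $y$ of cell $(I,J)$:

- the upper row $(I,i,\omega)$ has entry $e^\epsilon\beta$ if $\sigma_{i\omega}(y)=1$;
- the lower row $(J,j,\omega')$ has entry $e^{-\epsilon}\beta$ if $\sigma'_{j\omega'}(y)=1$;
- every other entry is $\beta$.

A last column $\perp$ brings each row sum to one.

Because of $\tau$, each sign pattern is balanced on a cell. All upper rows therefore have the same entry in $\perp$, namely $1-g^2M\beta-gM\gamma\beta/2\ge1/3$. The common entry of the lower rows exceeds this by $gM\beta(\gamma+1-e^{-\epsilon})/2\le\gamma/3$. So $\perp$ contributes to no divergence.

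Within a cell, a ratio above $e^\epsilon$ occurs only between $e^\epsilon\beta$ and $e^{-\epsilon}\beta$. Hence the only non-zero divergences are from an upper row to a lower row, and they equal
$$\frac{\gamma\beta}4\sum_y(1+\sigma_{i\omega})(1+\sigma'_{j\omega'})=\frac{\gamma\beta}4\Big(M+2\langle\omega\omega',\psi\rangle\langle x_i,\mathbf 1\rangle\langle x_j,\mathbf 1\rangle\Big)\le\delta_0\Big(1+\frac1{1000d}\Big)=\delta.$$
Thus $T\in\mathcal P_{\epsilon,\delta}$.

### B. A linear functional

Let $S\in\mathcal P_{\epsilon,\delta'}$ be arbitrary, and fix a cell $(I,J)$. All sums over $y$ run over this cell. Put
$$a_{i\omega}(y)=S_{(I,i,\omega),y},\qquad a'_{j\omega'}(y)=-e^\epsilon S_{(J,j,\omega'),y},$$
using upper rows for $a$ and lower rows for $a'$. Privacy gives
$$\sum_y\big(a_{i\omega}(y)+a'_{j\omega'}(y)\big)_+\le\delta'. \tag{2}$$
Define the following quantities, all linear in $S$:
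$$F_i(y)=\mathbb E_\omega[\sigma_{i\omega}a_{i\omega}],\qquad G_j(y)=\mathbb E_{\omega'}[\sigma'_{j\omega'}a'_{j\omega'}],\qquad\alpha(y)=\tfrac12(\mathbb E_iF_i+\mathbb E_jG_j),$$
$$R=\sum_y\big(\mathbb E_{i,\omega}\,a_{i\omega}+\mathbb E_{j,\omega'}\,a'_{j\omega'}\big),\qquad A=\sum_y\alpha(y).$$
By (2), $R\le\delta'$. Let $\Phi(S)$ be the average of $R+A$ over the cells. For $S=T$ we have $R=0$ and $F_i=G_j=\gamma\beta/2$, so $\Phi(T)=2\delta_0$.

Fix $i$, $j$ and $\phi\in\mathcal C$. Average (2) over uniform $\omega\in\mathcal C$ with $\omega'=\omega\phi$, which is also uniform. The product
$$\chi(y):=\sigma_{i\omega}(y)\,\sigma'_{j\omega'}(y)=\phi_b\psi_bx_{ip}x_{jq}$$
does not depend on $\omega$. Since $2z_+=z+|z|$ and $\mathbb E|z|\ge|\mathbb E[\sigma z]|$,
$$2\delta'\ge\sum_y\big(\mathbb E_\omega a_{i\omega}+\mathbb E_{\omega'}a'_{j\omega'}\big)+\sum_y|F_i+\chi G_j|.$$
For real $F,G$ and $\chi=\pm1$, we have $|F+\chi G|\ge\max(F,G)+\chi\min(F,G)$. We maximize over $\phi$ and average over $i,j$ to get
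$$2\delta'\ge R+A+\tfrac12Z+\Gamma\big(\min(F,G)\big), \tag{3}$$
where
$$Z=\sum_y\mathbb E_{i,j}|F_i-G_j|,\qquad\Gamma(z)=\mathbb E_{i,j}\max_{\phi\in\mathcal C}\sum_y\chi(y)\,z_{ij}(y).$$
Note that $\Gamma\ge0$, because each $\chi(y)$ has mean zero over $\phi$. Now
$$\min(F_i,G_j)-\alpha=\tfrac12(F_i-\mathbb EG)+\tfrac12(G_j-\mathbb EF)-\tfrac12|F_i-G_j|.$$
As $i$ and $j$ are independent, Jensen's inequality bounds the mean absolute value of each of the three terms by $\frac12\mathbb E|F_i-G_j|$. Hence $\Gamma(\alpha)\le\Gamma(\min(F,G))+\frac32Z$. Together with (3) and $\Gamma\ge0$, this gives
$$2\delta'\ge R+A+\tfrac13\Gamma(\alpha). \tag{4}$$
In particular, $R+A\le2\delta'$ in every cell.

### C. Cells with few non-zero columns

For $b\in[B]$, let $\alpha^b$ be the $d\times d$ matrix with entries $\sum_\tau\alpha(b,p,q,\tau)$. Then
$$\Gamma(\alpha)=\mathbb E_{i,j}\max_\phi\sum_b\phi_b\psi_b\,x_i^\top\alpha^bx_j.$$
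Let $\mathcal B\subseteq[B]$ have at most $t$ elements. For fixed $i,j$, condition a uniform $\phi$ on values of $(\phi_b)_{b\in\mathcal B}$ that make the terms with $b\in\mathcal B$ non-negative. By Lemma 9, this is possible and the other terms still have mean zero. With Lemma 8,
$$\Gamma(\alpha)\ge\tfrac1{16}\sum_{b\in\mathcal B}\|\alpha^b\|_F. \tag{5}$$

Call the cell *sparse* if $S$ has at most $td^2/Q^2$ non-zero columns in it. Call $b$ *heavy* if $\alpha^b$ has more than $d^2/Q^2$ non-zero entries, and *light* otherwise. Since $\alpha$ vanishes on the zero columns of $S$, a sparse cell has at most $t$ heavy indices. By Cauchy–Schwarz, $\|\alpha^b\|_F\ge\|\alpha^b\|_1/d$ for all $b$, and $\|\alpha^b\|_F\ge Q\|\alpha^b\|_1/d$ for light $b$.

In a sparse cell, apply (5) first to the set of heavy indices. Then average (5) over a uniform $t$-subset of $[B]$, which contains each $b$ with probability $1/Q$. This gives
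$$\Gamma(\alpha)\ge\frac1{16d}\max\Big\{\sum_{b\text{ heavy}}\|\alpha^b\|_1,\ \sum_{b\text{ light}}\|\alpha^b\|_1\Big\}\ge\frac A{32d}.$$
By (4), $R+(1+\frac1{96d})A\le2\delta'$. Adding $\frac1{96d}$ times the inequality $R\le\delta'$, we find that a sparse cell has
$$R+A\le\delta'\Big(2-\frac1{96d+1}\Big).$$

If $S$ has width at most $g^2td^2/(2Q^2)$, then at least half of the cells are sparse. Using $\eta\le1/(1000d)$,
$$\Phi(S)\le2\delta'\Big(1-\frac1{400d}\Big)\le2\delta_0\Big(1+\frac1{1000d}\Big)^2\Big(1-\frac1{400d}\Big)<2\delta_0=\Phi(T).$$
So $T$ is not a convex combination of such matrices. Since $\Lambda^2\ge2Q^2$, the lemma follows. $\square$

## Appendix D. Proof of Lemma 4

Append $\|v_y\|_2$ and $\|c_y\|_\infty$ to $a_y$, and put $\lambda=\log(2+D/N)$. Starting from $s=\mathbf 1$, we repeatedly write the current vector as the midpoint of two sparser ones.

Suppose that $s\ge0$ has $n>N$ non-zero entries, that $\sum_y(s_y-1)a_y=0$, and that $\|\sum_ys_yc_y\|_\infty\le2\delta$. By Markov's inequality, at least $n/2$ indices in its support satisfy both
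$$s_y\|v_y\|_2\le4V/n\qquad\text{and}\qquad s_y\|c_y\|_\infty\le4W/n.$$
Form $p=\lfloor n/4\rfloor\ge n/5$ disjoint pairs $(y_\ell,y'_\ell)$ of such indices. For $x\in[-1,1]^p$, define $s^x$ by multiplying $s_{y_\ell}$ by $1+x_\ell$ and $s_{y'_\ell}$ by $1-x_\ell$. The resulting change in each coordinate of the three weighted sums is a linear form $\langle g,x\rangle$. We discard zero forms and assign thresholds to the rest.

1. The $a$-forms get $\tau=0$. Their contribution to $\sum e^{-\tau^2/16}$ is at most $r+2\le p/32$.
2. The $v$-forms satisfy $\sum\|g\|_2^2\le p(8V/n)^2$ and get $\tau=256V/(n\|g\|_2)$. Since $e^{-\tau^2/16}\le16/\tau^2$, they contribute at most $p/64$.
3. Each $c$-form has $\|g\|_2^2\le(4W/n)\cdot2\delta$ and gets $\tau=4\sqrt{10\lambda}$. These contribute at most $D(2+D/N)^{-10}\le N/512\le p/64$.

Take $x$ from Theorem 1. Then $s=\frac12(s^x+s^{-x})$. Each coordinate $x_\ell=\pm1$ creates one zero in $s^x$ and one in $s^{-x}$, so both have at most $0.9n$ non-zero entries. The $a$-sum is unchanged. In the $\ell_\infty$ norm, the $v$-sum moves by at most $256V/n$ and the $c$-sum by at most $36\sqrt{W\delta\lambda/n}$.

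Along any sequence of steps, the sizes $n$ exceed $N$, and each is at most $0.9$ times the previous one. Hence $\sum1/n\le10/N$ and $\sum n^{-1/2}\le20N^{-1/2}$. The accumulated errors are therefore at most $KV/N$ and $\Delta$. Since $\Delta\le\delta$, the assumption $\|\sum_ys_yc_y\|_\infty\le2\delta$ holds at every step. After finitely many steps, all vectors have at most $N$ non-zero entries. $\square$

## Appendix E. Proof of Lemma 6

Let $T\in\mathcal P_{0,\delta}$. All random matrices below take finitely many values.

### A. A decomposition without privacy

We first construct a random stochastic matrix $F$ with $\mathbb EF=T$ and width at most $4\ell+1$, where $\ell=1+k\delta$.

Draw $Y_1\sim T_1$, and couple each $Y_i\sim T_i$ maximally with $Y_1$. The expected number of distinct values among $Y_1,\dots,Y_k$ is at most $\ell$. It is also at least $\sum_y\max_iT_{iy}$, so some distribution $\nu$ satisfies $T_{iy}\le\ell\nu_y$ for all $i,y$.

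With probability at least $1/2$ there are at most $2\ell$ distinct values. Hence $T=\frac12(\mathbb EF^0+U)$, where $F^0$ is a random $0/1$ stochastic matrix of width at most $2\ell$ and $U$ is stochastic. Note that $U_{iy}\le2\ell\nu_y$.

We obtain $U$ by rejection sampling. Draw $n=\lceil2\ell\rceil$ candidates from $\nu$, independently of each other and of $F^0$. On input $i$, scan them in order, accepting a candidate $y$ with probability $U_{iy}/(2\ell\nu_y)$. Averaged over the candidates, an acceptance occurs with probability $\pi=1-(1-\frac1{2\ell})^n>\frac12$, and the first accepted candidate has law $U_i$.

If there is an accepted candidate, output the first one with probability $1/(2\pi)$. In all other cases, output according to $F^0_i$. Let $F$ be this mechanism, conditional on the candidates and $F^0$. Its width is at most $4\ell+1$, and $\mathbb EF=\frac12U+\frac12\mathbb EF^0=T$.

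### B. Repairing the row sums

Apply Lemma 4 with $a_y=T_{1y}$, $v_y=(|T_{iy}-T_{1y}|)_{i\in[k]}$, $c_y=0$, $V=2k\delta$, $W=0$ and $N=\lceil K(1+16k/\eta)\rceil$. It yields a random matrix $X=T\operatorname{diag}(s)$ with mean $T$ and width at most $N$. The first row of $X$ sums to one. Since $\eta\ge8$,
$$\|X_i-X_1\|_1\le2\delta+\eta\delta/8\le\theta:=\delta'/3.$$
The row sums $\rho_i$ of $X$ therefore lie in $[1-\theta,1+\theta]$. With $F$ independent of $X$, put
$$S_i=\frac{X_i}{1+\theta}+\Big(1-\frac{\rho_i}{1+\theta}\Big)F_i.$$
The coefficient of $F_i$ lies in $[0,2\theta]$. So $S$ is stochastic, and
$$d_{\rm TV}(S_i,S_j)\le\tfrac12(2\theta+2\theta+2\theta)=\delta'.$$
Independence and $\mathbb E\rho_i=1$ give $\mathbb ES=T$. The width of $S$ is at most $N+4k\delta+5$. Since $\delta'<1$ implies $\delta<1/\eta$, this is $\lesssim1+k/\eta$. $\square$
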